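# On the Attractors of Symplectic Surgery (and How Few Are Nash Equilibria) in Zero-Sum Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rest points that local symplectic surgery adds to a two-player zero-sum game. The method is known to be attracted only by local Nash equilibria provided that it adds none, a condition expected to be mild in high dimension. We first show that the added points have a game-theoretic meaning: unless both players' Hessians are singular, they are stationary points of a Stackelberg problem. We then prove that in a Gaussian random game of dimension $d$, the attractors at which the gradient does not even vanish outnumber the local Nash equilibria by a factor of at least $e^{cd^2}$. At short correlation length this holds for every smooth second-order rule that cancels the antisymmetric part of the Jacobian. We obtain the same bound for the non-Nash attractors of simultaneous gradient descent, which surgery was designed to remove.

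## 1 Introduction

Adversarial formulations of learning have made it important to know where gradient-based algorithms end up in nonconvex-nonconcave games. Simultaneous gradient descent (simGD) can be attracted to critical points that are not local Nash equilibria (Daskalakis and Panageas, 2018; Adolphs et al., 2019; Mazumdar et al., 2019), and such points have been observed in generative adversarial networks (Berard et al., 2020).

Mazumdar, Jordan and Sastry (2019) traced these attractors to the antisymmetric part of the Jacobian and introduced local symplectic surgery (LSS) to cancel it. They proved that the linearly stable points of the resulting flow are exactly the differential Nash equilibria, under the hypothesis that the adjustment creates no new rest points. A new rest point requires the gradient to be an eigenvector of a certain matrix with eigenvalue exactly $-1$, and they argue that excluding this is mild in high dimension. A later method of Gupta et al. (2024) relies on a hypothesis of the same kind. The excluded event, however, consists of $d$ equations in $d$ unknowns. We ask what its solutions are, and what share of the attractors they make up.

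Existing negative results rely on constructed games. Hsieh et al. (2021) and Letcher (2021) give examples in which broad classes of algorithms cycle. Extraneous singularities of Newton-like flows go back to Branin (1972), and Levitt and Ortner (2017) found attracting singularities in saddle search. For typical problems, the Kac–Rice formula has been used to count critical points of Gaussian landscapes (Fyodorov, 2004; Auffinger et al., 2013). The closest results to ours count stable equilibria of isotropic Gaussian vector fields (Ben Arous et al., 2021) and critical points of a spin-glass game according to the indices of the players' Hessians (Baskerville et al., 2021). The surgery field is not Gaussian, and its Jacobian involves an inverse Hessian and third derivatives, so these calculations do not apply to it.

We show that in a high-dimensional Gaussian game, at most a fraction $e^{-cd^2}$ of the stable points of LSS are local Nash equilibria. The attractors that we construct have gradients and basins bounded below independently of the dimension. To our knowledge, no such comparison was available even for simGD. The proof compares two rare events without evaluating the probability of either. Letting $K$ eigenvalues of one player's Hessian take the wrong sign multiplies the probability of a Nash configuration by $e^{\psi Kd}$, for a constant $\psi>0$. The inverse Hessian in the adjustment can then act as a high-gain feedback that stabilizes these eigenvalues, and we show that this costs less probability than was gained.

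Section 2 fixes notation. Section 3 characterizes the new rest points and shows that no smooth regularization removes them. Section 4 proves the result on random games, and Section 5 discusses its scope.

## 2 Preliminaries

One player minimizes a smooth function $f(x,y)$ over $x\in\mathbb R^{d_x}$ and the other maximizes it over $y\in\mathbb R^{d_y}$. Let $z=(x,y)$, $d=d_x+d_y$ and $\Sigma=\mathrm{diag}(I_{d_x},-I_{d_y})$, and write
$$H=D^2f,\qquad \omega=\Sigma\,Df,\qquad J=D\omega=\Sigma H=S+A,$$
where $S=\mathrm{diag}(D^2_{xx}f,-D^2_{yy}f)$ and $A$ is antisymmetric. A local Nash equilibrium satisfies $\omega=0$ and $S\succeq0$. It is a *differential* Nash equilibrium if $S\succ0$.

A zero of $h$ is a *locally asymptotically stable equilibrium* (LASE) of $\dot z=-h(z)$ if all eigenvalues of $Dh$ there have positive real part. SimGD is the case $h=\omega$. Norms are Euclidean or operator norms, and $\mathbb C_-=\{\zeta:\operatorname{Re}\zeta\le0\}$. Our Jacobians are not normal, so we measure stability through the resolvent.

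**Definition 1.** A matrix $M$ is *$\beta$-stable* if $\|M\|\le\beta$ and $\|(M-\zeta)^{-1}\|\le\beta$ for all $\zeta\in\mathbb C_-$.

### 2.1 Surgeries and spurious rest points

The limiting differential equation of LSS is $\dot z=-h(z)$, where
$$h=\tfrac12\left(\omega+J^T(J^TJ+\lambda I)^{-1}J^T\omega\right)\tag{1}$$
and $\lambda(z)\ge0$ vanishes exactly where $\omega$ does. Mazumdar et al. (2019) use $\lambda=\xi(1-e^{-\|\omega\|^2})$ with a small $\xi$. Where $J$ is invertible, dropping the regularizer gives the *ideal field*
$$h_0=Sv,\qquad v=J^{-1}\omega=H^{-1}Df.\tag{2}$$
We call a rest point *spurious* if $\omega\ne0$ there. The hypothesis discussed in the introduction is that (1) has no spurious rest points.

**Definition 2.** A *surgery* is a rule $h=F(\omega,J)$ such that, for each invertible $J=\Sigma H$, the map $F$ is $C^2$ near $(0,J)$, with $F(0,J)=0$ and $D_\omega F(0,J)J=S$.

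In words, a surgery has Jacobian $S$ at every nondegenerate critical point. This covers (1) and its damped variants whenever the regularizer and the damping are $C^2$ functions of $(\omega,J)$.

## 3 Characterizing the spurious rest points

We begin by showing that all surgeries agree at small scales. Let $f_\eta(z)=\eta^2f(z/\eta)$, a game with the same Hessians as $f$.

**Lemma 3.** *In the coordinate $z/\eta$, the field of any surgery for $f_\eta$ converges in $C^1$, as $\eta\to0$, to the ideal field of $f$. The convergence is uniform given bounds on $\omega$, $J$, $J^{-1}$ and $D^3f$.*

**Proof.** The rescaled field is $\eta^{-1}F(\eta\omega,J)=\int_0^1D_\omega F(s\eta\omega,J)\,\omega\,ds$. The map $D_\omega F$ is $C^1$, and $D_\omega F(0,J)=SJ^{-1}$. ∎

To describe the zeros of $h_0$, consider the response sets $\mathcal R_x=\{D_xf=0\}$ and $\mathcal R_y=\{D_yf=0\}$. They are manifolds wherever $J$ is invertible. Let $T_u$ denote the symmetric matrix $D^3f[u,\cdot,\cdot]$.

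**Theorem 4.** *Suppose that $J(z)$ is invertible.*

- *If $z$ is a critical point of $f|_{\mathcal R_x}$, then $h_0(z)=0$. The converse holds when $D^2_{yy}f(z)$ is invertible. The same is true with $x$ and $y$ exchanged.*
- *The Jacobian of the ideal field at $z$ is*
$$Dh_0=S-SH^{-1}T_v+\tfrac12(\Sigma T_v+T_{\Sigma v}).\tag{3}$$

**Proof.** By Lagrange's rule, $z$ is critical for $f|_{\mathcal R_x}$ exactly when $D_xf=0$ and $Df=H(\mu,0)$ for some $\mu\in\mathbb R^{d_x}$. The second condition says that $v_y=0$. Given this, the first reads $D^2_{xx}f\,v_x=0$. On the other hand, $h_0=0$ says that $D^2_{xx}f\,v_x=0$ and $D^2_{yy}f\,v_y=0$. This proves the first claim.

Differentiating $Hv=Df$ gives $Dv=I-H^{-1}T_v$. Since $S=\frac12(\Sigma H+H\Sigma)$, the derivative of $S$ in a direction $w$, applied to $v$, is $\frac12(\Sigma T_v+T_{\Sigma v})w$. The product rule gives (3). ∎

The critical points of $f|_{\mathcal R_x}$ are the stationary points of the Stackelberg problem in which $y$ leads and the follower's optimality is replaced by its first-order condition (see Mirrlees, 1999). Where $D^2_{xx}f$ is invertible they are critical points of $f$. The spurious ones occur where $\mathcal R_x$ projects singularly onto the leader's variable, typically at a fold. They can attract.

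**Example 1.** Let $f=\frac16x^3+xy-\frac12y^2+\frac38y$. At the critical point $(-\frac12,-\frac18)$ we have $D^2_{xx}f<0$ and $\operatorname{tr}J=\det J=\frac12$. This is a non-Nash LASE of simGD, and surgery destabilizes it. At the origin, however, $v=(\frac38,0)$, $h_0=0$, and
$$Dh_0=\begin{bmatrix}3/8&0\\-3/8&1\end{bmatrix}.$$
Surgery has replaced the attractor by one on the fold of $\mathcal R_x$. Attractors at which both diagonal blocks are singular also occur: for $f=xy+x+y+\frac16(x^3-y^3)$ we have $h_0(0)=0$ and $Dh_0(0)=I$.

A LASE survives small $C^1$ perturbations, and the example can be padded with convex-concave quadratic coordinates. By Lemma 3, *every surgery, in every dimension, has a spurious LASE on a nonempty $C^3$-open set of games.* In the plane, the ideal field generically avoids spurious rest points only when there is nothing to repair.

**Corollary 5.** *Let $d_x=d_y=1$ and let $f=\frac12(x^2-y^2)$ outside a compact set. Assume that $0$ is a regular value of $D_xf$ and of $D_yf$, and that $S$ is invertible at critical points. If $h_0$ has no spurious rest point, then every critical point of $f$ is a global Nash equilibrium.*

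**Proof.** Suppose that $D^2_{xx}f=0$ at a point of $\mathcal R_x$. Regularity gives $D^2_{xy}f\ne0$, so $J$ is invertible, $v_y=0$ and $h_0=0$. Since $S$ is singular, this rest point is spurious, a contradiction.

The projection of $\mathcal R_x$ to the $y$-axis is therefore a proper local diffeomorphism, hence a covering. It has one sheet for large $|y|$, and so everywhere. Each coercive function $f(\cdot,y)$ thus has a single critical point, which is its global minimum. The same argument applies to the other player. ∎

## 4 Attractors of a random game

We now let $f$ be the centered Gaussian field with
$$\mathbb E f(z)f(z')=\tfrac1d\,e^{-\|z-z'\|^2/2}.$$
The factor $1/d$ makes $\|\omega\|$ and $\|J\|$ of order one. The *density* of a type of point is its expected number per unit volume. By ergodicity, this is also the almost sure limiting number per unit volume in a single realization of the game. We write $\rho_{\rm Nash}$ for the density of local Nash equilibria.

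**Theorem 6.** *For each $\alpha\in(0,\frac12]$ there are $c,\xi_0,d_0>0$ such that the following holds whenever $d\ge d_0$ and $d_x,d_y\ge\alpha d$. Consider (1) with $\lambda=\phi(\omega)$, where $\phi$ is $C^1$, $0\le\phi\le\xi_0$ and $\|D\phi\|\le\xi_0$.*

- *The LASE at which $\|\omega\|\ge c$ have density at least $e^{cd^2}\rho_{\rm Nash}$.*
- *Given that the trajectory from a fixed starting point converges to a limit within distance $e^{cd}$ of that point, the limit is a local Nash equilibrium with probability at most $e^{-cd^2}$.*

*Both statements also hold for simGD, with non-Nash LASE in the first.*

For the unit-variance game $\sqrt d\,f$, the smallness condition is unnecessary. Up to a change of time, that game amounts to using $\phi(\sqrt d\,\cdot)/d$ for $f$. Any fixed bound on $\phi$ and $D\phi$ therefore suffices for large $d$.

The theorem rests on the following estimate. Let $p=\mathbb P(S(0)\succ0)$.

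**Proposition 7.** *There are $c_1,\beta>0$, depending only on $\alpha$, such that for large $d$ each event below has probability at least $p\,e^{c_1d^2}$. Both events include the requirement that $\|D^jf\|\le\beta$ on the unit ball for $1\le j\le4$.*

*(I) $\|\omega(0)\|\le1/d$, the matrix $J(0)$ is $\beta$-stable, and $S(0)$ has an eigenvalue below $-1/\beta$.*

*(II) $\|J(0)^{-1}\|\le\beta$, $\|\omega(0)\|\ge1/\beta$, $\|h_0(0)\|\le\beta/d$, and $Dh_0(0)$ is $\beta$-stable.*

**Proof of Theorem 6.** Let $\theta=\theta(\beta)$ be as in Lemma 12 of Appendix A. There is a constant $r\le1$ such that on event (II), for $\|z\|\le r$,
$$\|J^{-1}\|\le2\beta,\qquad\|\omega\|\ge\frac1{2\beta},\qquad\|Dh_0(z)-Dh_0(0)\|\le\frac\theta2.$$
On this ball,
$$h-h_0=-\tfrac\lambda2J^T(J^TJ+\lambda I)^{-1}v$$
has $C^1$ norm at most $\theta r/2$ if $\xi_0$ is a small enough constant. For large $d$, Lemma 12 gives a LASE in the ball that attracts the origin. The unit ball has volume less than one, so these spurious LASE have density at least $pe^{c_1d^2}$.

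Lemma 9 below shows that $\rho_{\rm Nash}\le pe^{O(d\log d)}$. In particular, a local Nash equilibrium exists within distance $e^{cd}$ of the origin with probability at most $pe^{cd^2+O(d\log d)}$. Both claims follow with $c=\min(c_1/3,1/(2\beta))$.

For simGD, apply Lemma 12 to $\omega$ on event (I). Take $r$ small enough that $\|J(z)-J(0)\|\le\theta$ and $S(z)$ has a negative eigenvalue throughout the ball. ∎

This proof uses only that $h$ is $C^1$-close to $h_0$. Lemma 3 therefore extends it to all surgeries.

**Corollary 8.** *Let $d_x,d_y$ be as in Theorem 6, and let $F$ be any surgery. For all sufficiently small $\eta$, the spurious LASE of $F$ in the game $f_\eta$ have at least $e^{cd^2}$ times the density of the local Nash equilibria.*

Mazumdar et al. (2019, Appendix A) also propose a bounded time-varying term that eliminates spurious rest points. By the last statement of Lemma 12, a term of amplitude at most $\theta r$ does not free the trajectories above. They remain forever in a ball on which $\|\omega\|\ge c$.

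It remains to prove Proposition 7. Throughout, $C$ and $O(\cdot)$ involve constants that depend only on $\alpha$. The standard Gaussian estimates (G1)–(G5) are stated in Appendix B.

### 4.1 The Hessian at a Nash equilibrium

Let $G_j$ be independent $j$-tensors with independent standard Gaussian entries. Comparing covariances, we can write
$$f(z)=\frac{e^{-\|z\|^2/2}}{\sqrt d}\sum_{j\ge0}\frac{G_j[z,\dots,z]}{\sqrt{j!}}=e^{-\|z\|^2/2}\Big(t+b^Tz+\tfrac12z^TWz+\tfrac16\mathcal T[z,z,z]+\varrho(z)\Big).$$
Here $t,b,W,\mathcal T,\varrho$ are independent, $t\sim N(0,1/d)$ and $b\sim N(0,I/d)$. The matrix $W$ is *GOE*, by which we always mean a symmetric matrix with density proportional to $e^{-d\operatorname{tr}W^2/4}$, whatever its size. The tensor $\mathcal T$ is symmetric. At the origin, $Df=b$ and
$$H=W-tI=\begin{bmatrix}P&B\\B^T&-R\end{bmatrix},\qquad S=P\oplus R,$$
$$D^3f[z,z,z]=\mathcal T[z,z,z]-3\|z\|^2b^Tz.\tag{4}$$

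**Lemma 9.** *We have $\rho_{\rm Nash}\le pe^{Cd\log d}$. Moreover, after exchanging the players if necessary, there are $t_*\in[0,C]$ and constants $L\ge1$, $r_0>0$ such that $\mathbb P(\mathcal B\mid t=t_*)\ge p/2$, where*
$$\mathcal B=\{0\prec S\preceq LI,\ \text{and at most }\alpha d/8\text{ eigenvalues of }S\text{ are below }r_0\}.$$

**Proof.** If $|t|\le1$ and $\|W-5\Sigma\|\le3$, then $S\succ0$. Hence $p\ge e^{-Cd^2}$ by (G1) and (G3). The Kac–Rice formula (Adler and Taylor, 2007) and Hölder's inequality give
$$\rho_{\rm Nash}=\Big(\frac d{2\pi}\Big)^{d/2}\mathbb E\big[|\det H|\mathbf 1_{S\succ0}\big]\le d^{d/2}\big(\mathbb E\|H\|^{d^2}\big)^{1/d}p^{1-1/d}\le pe^{Cd\log d}.$$

Choose $t_*$ with $\mathbb P(S\succ0\mid t=t_*)\ge p$. Exchanging the players and negating $f$ reverses $t$ and only permutes the coordinates of $\omega$, so we may assume $t_*\ge0$. Since $P\succ0$ forces $\operatorname{tr}W_{xx}>d_xt_*$, we have $p\le e^{-dd_xt_*^2/4}$. Thus $t_*\le C$.

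Now condition on $t=t_*$ and $S\succ0$. By rotation invariance, the means of $P$ and $R$ are multiples of the identity. These multiples are $O(1)$, because the normalized traces are Gaussians of bounded mean and variance $O(d^{-2})$, conditioned on an event of probability at least $e^{-Cd^2}$. That event is convex, so (G4) gives $\|S\|\le L$ with conditional probability $1-o(1)$.

Finally, the ordered eigenvalues of a GOE block have density proportional to $\prod_{i<j}(\mu_j-\mu_i)\,e^{-d\sum\mu_i^2/4}$, with normalizing constant at least $e^{-Cd^2}$. Given $t=t_*$, the probability that $P$ has its spectrum in $[0,L]$ and $q=\lceil\alpha d/16\rceil$ eigenvalues in $[0,r_0]$ is therefore at most $e^{Cd^2}L^{d^2}r_0^{q(q-1)/2}$. For a small constant $r_0$ this is below $p/8$. The same holds for $R$. ∎

### 4.2 Moving eigenvalues across zero

Fix $1\le K\le\alpha d/2-1$. The events of Proposition 7, and the law of all coefficients other than $P$, are invariant under rotations of $x$. We may therefore assume that
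$$P=\mathrm{diag}(P_-,s_0,s_1,\dots,s_l),\qquad l=d_x-K-1\ge\alpha d/2.$$
Here $s_0<\dots<s_l$, and the $K\times K$ block $P_-$ carries the $K$ smallest eigenvalues in a uniformly random orthonormal basis.

Let $e$ be the coordinate vector of $s_0$, and let $S_+=\mathrm{diag}(s_1,\dots,s_l)\oplus R$. Let $B_-$ consist of the first $K$ rows of $B$. The subscript $\circ$ means that the first $K$ coordinates have been deleted. For $\zeta\in\mathbb C_-$, let $N(\zeta)$ be the $yy$ block of $(J_\circ-\zeta)^{-1}$, and let $\nu(\zeta)=d^{-1}\operatorname{tr}N(\zeta)$.

The first lemma says that the coupling between the players gives $J_\circ$ a stability margin even when $S_\circ$ has none.

**Lemma 10.** *There are constants $C_1,\nu_0>0$ with the following property. Fix $S_\circ$ with $0\preceq S_\circ\preceq(L+1)I$ and at most $\alpha d/8+1$ eigenvalues below $r_0$. With probability $1-o(1)$ over $B_\circ$, we have $\|B_\circ\|\le2$, $\nu(0)\in[\nu_0,C_1]$, and*
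$$\|(J_\circ-\zeta)^{-1}\|\le C_1,\qquad|\nu(\zeta)-\zeta|\ge\nu_0\qquad\text{for all }\zeta\in\mathbb C_-.$$

**Proof.** Let $\mathcal V$ be the spectral subspace of $S_\circ$ below $r_0$, and let $\Pi$ project onto $\mathcal V^\perp$. The map $\Pi A_\circ|_{\mathcal V}$ is a direct sum of two Gaussian matrices. Each has at least $3\alpha d/8-1$ rows and at most $\alpha d/8+1$ columns. By (G1), with probability $1-o(1)$ its singular values are at least $\sqrt\alpha/5$ and $\|B_\circ\|\le2$.

Let $z$ be a complex unit vector with $\kappa=\|(J_\circ-\zeta)z\|\le1$. Then $|\zeta|\le L+4$, and taking the real part of $z^*(J_\circ-\zeta)z$ gives $z^*S_\circ z\le\kappa$. Hence $\|\Pi z\|$ and $\|S_\circ z\|$ are $O(\sqrt\kappa)$. It follows that
$$\Pi A_\circ(I-\Pi)z=\Pi(J_\circ-\zeta)z-\Pi S_\circ z+\zeta\Pi z-\Pi A_\circ\Pi z=O(\sqrt\kappa).$$
So $\|(I-\Pi)z\|=O(\sqrt\kappa)$ as well, and $\kappa$ is bounded below by a constant.

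For $z=(J_\circ-\zeta)^{-1}(0,y)$ we have $\operatorname{Re}y^*N(\zeta)y\ge z^*S_\circ z\ge0$. The vectors $y$ for which $z\perp\mathcal V$ form a subspace of dimension at least $\alpha d/2$. On it, $z^*S_\circ z\ge r_0\|y\|^2/(L+3+|\zeta|)^2$. Therefore
$$\operatorname{Re}(\nu(\zeta)-\zeta)\ge\frac{\alpha r_0}{2(L+3+|\zeta|)^2}.$$
This settles the case $|\zeta|\le C_1+1$. For larger $|\zeta|$, use $|\nu(\zeta)|\le C_1$. ∎

We now fix a constant $0<a\le\min(1,\nu_0/6)$ so small that
$$\psi=\tfrac\alpha2\log(1+a/L)-\tfrac94a^2>0.$$
A GOE matrix conditioned to be positive definite has its eigenvalues pressed against zero (Dean and Majumdar, 2006), and letting some of them cross gains probability (Majumdar et al., 2009). We need a form of this gain that leaves us free to prescribe $P_-$. Let $\mathrm{vol}(\tau)$ be the volume of an operator-norm ball of radius $\tau$ in the symmetric $K\times K$ matrices.

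**Lemma 11.** *Let $1/d\le m\le1$. There are a set $\Omega$ of values of $(t,s_0,S_+)$ and a function $\pi\ge0$ on $\Omega$ such that:*

- *On $\Omega$ we have $|t|\le C$, $0\le s_0\le1/d$ and $mI\preceq S_+\preceq(L+1)I$, and at most $\alpha d/8$ eigenvalues of $S_+$ are below $r_0$.*
- *On $\Omega$, the joint density of $(t,s_0,S_+,P_-)$ is at least $\pi$ whenever $-3aI\preceq P_-\preceq-aI$.*
- *For $0<\tau\le1$,*
$$\mathrm{vol}(\tau)\int_\Omega\pi\ \ge\ p\exp\big(\psi Kd-K^2\log(L/\tau)-Cmd^2-Cd\big).\tag{5}$$

**Proof.** Given $t$, the density of $(P_-,s_0,\dots,s_l,R)$ is
$$\frac1Z\,e^{-\frac d4\left[\operatorname{tr}(P+t)^2+\operatorname{tr}(R-t)^2\right]}\prod_{0\le i<j\le l}(s_j-s_i)\prod_{j=0}^l\det(s_j-P_-).\tag{6}$$
The constant $Z$ does not depend on $t$. The Vandermonde factor of the $K$ smallest eigenvalues has been absorbed into Lebesgue measure on $P_-$. Define
$$\pi_0(S_+)=\frac1Z\,e^{-\frac d4\left[(K+1)t_*^2+\sum_{j\ge1}(s_j+t_*)^2+\operatorname{tr}(R-t_*)^2\right]}\prod_{1\le i<j\le l}(s_j-s_i)\prod_{j=1}^ls_j^{K+1},$$
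and let $\Omega_0$ be the set of $S_+$ that occur on $\mathcal B$. On $\mathcal B$ we have $0\prec P_-\prec s_0I\preceq LI$. Since $t_*\ge0$, the density (6) at $t=t_*$ is at most $L^K\pi_0$ there. Lemma 9 gives
$$p/2\le L^{K+1}\,\mathrm{vol}(L)\int_{\Omega_0}\pi_0.\tag{7}$$

Set $\Omega=[t_*,t_*+1/d]\times[0,1/d]\times(\Omega_0+mI)$. For $S_+\in\Omega_0$, evaluate (6) at $(t,s_0,S_++mI)\in\Omega$ and $-3aI\preceq P_-\preceq-aI$. For $j\ge1$,
$$(s_j+m-s_0)\det(s_j+m-P_-)\ge s_j^{K+1}(1+a/L)^K.$$
Also $\det(s_0-P_-)\ge a^K$ and $\operatorname{tr}(P_-+t)^2\le K(t^2+9a^2)$. The shifts of $S_+$, $t$ and $s_0$ change the exponent by $O(md^2+d)$, and the density of $t$ is at least $e^{-Cd}$. The joint density is therefore at least
$$\pi=\pi_0(S_+)\,e^{\psi Kd-Cmd^2-Cd}.$$
Combining this with (7) and $\mathrm{vol}(\tau)/\mathrm{vol}(L)=(\tau/L)^{K(K+1)/2}$ gives (5). ∎

In both constructions below, $K$ is of order $\delta d$ and $m=\delta^2$, where $\delta$ is a small constant chosen last. The constants in $O(\cdot)$ do not depend on $\delta$, while those in $O_\delta(\cdot)$ may. We require $(t,s_0,S_+)\in\Omega$.

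From now on, $H,J,S$ denote the matrices at the origin *with $s_0$ replaced by zero*. This changes them by at most $1/d$ and gives $Se=0$. We also require the event of Lemma 10.

### 4.3 Non-Nash attractors of gradient descent

**Proof of Proposition 7 (I).** Take $K=\lfloor\delta d\rfloor$ and require $\|P_-+2aI\|\le a$. By (G1) and (G2), with probability $1-o(1)$ we have $\|B_-\|\le2$, and the Schur complement of $J_\circ-\zeta$ in $J-\zeta$ satisfies
$$P_--\zeta+B_-N(\zeta)B_-^T=(\nu(\zeta)-\zeta)I+P_-+O(\sqrt\delta)$$
for all $\zeta\in\mathbb C_-$. Since $\|P_-\|\le\nu_0/2$, its inverse has norm at most $4/\nu_0$ for small $\delta$. So $J$, and hence $J(0)$, is $O(1)$-stable, although $P_-\preceq-aI$.

The event $\|b\|\le1/d$ has probability $e^{-O(d\log d)}$, and (G5) bounds $\mathcal T$ and $\varrho$ with probability at least $1/4$. By (5) with $\tau=a$, the total probability is at least
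$$p\exp\big((\psi\delta-C\delta^2)d^2-O(d\log d)\big).$$
It suffices to take $\delta$ small. ∎

### 4.4 Spurious attractors of surgery

Surgery cancels the coupling that we have just used. In its place we use the term $SH^{-1}T_v$ in (3), where each small eigenvalue of $H$ supplies one feedback channel. A channel costs a factor $e^{-O(d)}$ in probability. The key point is that this cost does not depend on how many eigenvalues the channel stabilizes.

**Proof of Proposition 7 (II).**

*Step 1: a model of fixed size.* Choose an integer $n$ with
$$\psi n\ge\tfrac12\log(C_1/a)+\tfrac32.\tag{8}$$
Let $\Gamma=\mathrm{diag}(a_1,\dots,a_n)$ have distinct entries in $[\frac32a,\frac52a]$, and let $u=n^{-1/2}(1,\dots,1)^T$. For $\Xi=-\Gamma(I-\gamma ug^T)$ we have
$$\det(\zeta-\Xi)=\prod_j(\zeta+a_j)-\gamma\sum_ja_ju_jg_j\prod_{i\ne j}(\zeta+a_i).$$
By Lagrange interpolation, we can choose $\gamma>0$ and a unit vector $g$ that make this polynomial $(\zeta-1)^n$. This is single-input pole placement (see Wonham, 1967). All these objects depend only on $\alpha$, so $\Xi$ is $O(1)$-stable. Set
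$$k=\lfloor\delta d\rfloor,\qquad K=nk,\qquad\sigma=\delta^3,\qquad\epsilon=\gamma\sigma.$$
A hat denotes the Kronecker product with $I_k$. For example, $\hat u$ is a $K\times k$ matrix.

*Step 2: making $H$ nearly singular.* Write $N=N(0)=-(H_\circ^{-1})_{yy}$, which is symmetric, and $\nu=\nu(0)$. Define
$$Q=\nu I-\Gamma\succeq\frac{\nu_0}2I,\qquad Q_0=Q-\frac{Quu^TQ}{u^TQu},\qquad\Lambda=\frac{\Gamma+Q_0}\nu.$$
Then $Q_0u=0$, and by interlacing $Q_0\succeq\frac{\nu_0}2I$ on $u^\perp$. The matrix $\Lambda$ is the identity minus a positive semidefinite matrix of rank one, and $\Lambda\succeq(a/C_1)I$. Hence $\det\Lambda\ge a/C_1$, whatever the value of $n$.

We require
$$\|B_-\|\le2,\qquad\|B_-NB_-^T-\hat\Gamma-\hat Q_0\|\le C\sqrt\delta.\tag{9}$$
If the columns of $B_-$ had covariance $\hat\Lambda/d$, then (9) would hold with probability $1-o(1)$, by (G1) and (G2). Since $\Lambda\preceq I$, that law has density at most $(\det\Lambda)^{-kd/2}$ with respect to the true one. So (9) has probability at least $\frac12(a/C_1)^{kd/2}$.

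Next we require the Schur complement $\Delta=P_-+B_-NB_-^T$ of $H_\circ$ in $H$ to satisfy
$$\|\Delta-\hat Q_0-\sigma\hat u\hat u^T\|\le\sigma^2.\tag{10}$$
Given the preceding variables, this confines $P_-$ to a ball of radius $\sigma^2$. On that ball $P_-=-\hat\Gamma+O(\sqrt\delta)$, so for small $\delta$ the density bound of Lemma 11 applies.

The matrix $\hat Q_0+\sigma\hat u\hat u^T$ has an inverse of norm $1/\sigma$, so (10) gives $\Delta^{-1}=\sigma^{-1}\hat u\hat u^T+O(1)$. Block inversion yields
$$H^{-1}=\sigma^{-1}UU^T+O(1),\qquad U=\begin{bmatrix}I_K\\-H_\circ^{-1}\,[\,0\ \ B_-]^T\end{bmatrix}\hat u,\qquad\|U\|=O(1).\tag{11}$$

*Step 3: choosing the feedback.* Let $E$ be the restriction of $\mathcal T[e,\cdot,\cdot]$ to $e^\perp$, extended by zero. It is GOE on $e^\perp$. The matrix $E$, the vector $\mathcal T[e,e,\cdot]$ and the restriction of $\mathcal T$ to $e^\perp$ are independent.

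The symmetric matrix $\Theta=ug^T+gu^T-(u^Tg)uu^T$ satisfies $\Theta u=g$ and $\operatorname{tr}\Theta^2\le2$. Write $E=(\hat\Theta\oplus0)+E'$. Let $\iota$ be the inclusion of the first $K$ coordinates, let $U_+$ consist of the rows of $U$ that correspond to $S_+$, and set
$$V(\zeta)=(S_+-\zeta)^{-1}S_+U_+,$$
padded with zero rows where needed. For $\zeta\in\mathbb C_-$ we have $\|V(\zeta)\|\le\|U\|=O(1)$, however small $m$ is. We require
$$\|E'\|\le3,\qquad\|U^TE'\iota\|+\sup_{\zeta\in\mathbb C_-}\|U^TE'V(\zeta)\|\le C\sqrt\delta.\tag{12}$$
These conditions are symmetric under $E'\mapsto-E'$. A centered GOE matrix satisfies them with probability $1-o(1)$, by (G1) and (G2). By (G3), they therefore hold with probability at least $\frac12e^{-kd/2}$.

Finally, we require
$$\|b-\epsilon He\|\le1/d,\qquad\|\mathcal T[e,e,\cdot]-e-\epsilon He\|\le1/d,\tag{13}$$
together with the bounds of (G5) on $\varrho$ and on $\mathcal T|_{e^\perp}$. The two random vectors in (13) have independent entries of variance between $1/d$ and $6/d$, and their targets have bounded norm. These last requirements thus have probability $e^{-O(d\log d)}$. The derivatives of $f$ up to order four are now $O(1)$ on the unit ball.

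*Step 4: the probability.* Integrate over $b,\mathcal T,\varrho$, then over $P_-$, then over $B$, and last over $\Omega$. By (5) with $\tau=\sigma^2$, the requirements hold together with probability at least
$$p\exp\Big(\big[\psi n-\tfrac12\log(C_1/a)-\tfrac12\big]kd-K^2\log(L/\sigma^2)-Cmd^2-O(d\log d)\Big).$$
By (8), the exponent is at least $\big(\delta-C\delta^2\log(1/\delta)\big)d^2-O(d\log d)$. This exceeds $\delta d^2/2$ for small $\delta$ and large $d$.

*Step 5: stability.* By (11) and (13), we have $\|J(0)^{-1}\|=O_\delta(1)$ and $v(0)=\epsilon e+O_\delta(1/d)$. Hence $h_0(0)=O_\delta(1/d)$, while $\|\omega(0)\|\ge\|v(0)\|/\|J(0)^{-1}\|$ is bounded below independently of $d$.

Since $e^THe=0$, equations (4) and (13) give $T_e=ee^T+E+O(1/d)$. Since $\Sigma e=e$, equation (3) then gives $Dh_0(0)=M+O_\delta(1/d)$, where
$$M=S-\epsilon SH^{-1}(ee^T+E)+\tfrac\epsilon2(I+\Sigma)(ee^T+E).$$
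We have $\|M\|=O(1)$ and $e^TM=\epsilon e^T$. Thus $M$ is block triangular, and one diagonal block is the positive number $\epsilon$. By (11), the block on $e^\perp$ is $M_0+O(\epsilon)$, where
$$M_0=S-\gamma SUU^TE.$$

Let $\zeta\in\mathbb C_-$, and suppose that $(M_0-\zeta)w=\chi$, where $w=(w_-,w_+)\in e^\perp$. In terms of $q=\gamma U^TEw$, this equation reads
$$(P_--\zeta)w_--P_-\hat uq=\chi_-,\qquad w_+=V(\zeta)q+(S_+-\zeta)^{-1}\chi_+.\tag{14}$$
Since $\Theta u=g$, we have $q=\gamma\hat g^Tw_-+\gamma U^TE'w$. Inserting the second equation of (14) and using (12), we obtain
$$q=\gamma\hat g^Tw_-+O\big(\sqrt\delta\,(\|w_-\|+\|q\|)+\|\chi\|/m\big).$$
For small $\delta$ this gives $\|q\|=O(\|w_-\|+\|\chi\|/m)$. Substituting for $q$ in the first equation of (14), and using $P_-=-\hat\Gamma+O(\sqrt\delta)$, we find
$$(\hat\Xi-\zeta)w_-=O\big(\sqrt\delta\,\|w_-\|+\|\chi\|/m\big).$$
The matrix $\hat\Xi$ is $O(1)$-stable, so $\|w_-\|=O(\|\chi\|/m)$ for small $\delta$. The same bound follows for $q$ and for $w_+$. Therefore $\|(M_0-\zeta)^{-1}\|=O(1/m)$ on $\mathbb C_-$.

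This bound survives the $O(\epsilon)$ perturbation, because $\epsilon/m=\gamma\delta$. Hence $M$ is $O_\delta(1)$-stable, and so is $Dh_0(0)$ for large $d$. Fixing a sufficiently small $\delta$ completes the proof. ∎

## 5 Discussion

The theorem of Mazumdar et al. (2019) correctly describes which *critical points* attract under surgery. We have shown that in a high-dimensional Gaussian game these form a vanishing share of the attractors. No smooth second-order regularization removes the effect at all length scales, since prescribing the Jacobian $S$ determines the field to first order in $\omega$.

Our results have several limits. They concern the differential equation, and we have not analyzed its two-timescale discretization. We have not optimized $c$ or $\xi_0$, and we do not know whether surgery has more or fewer unwanted attractors than simGD. The statement about trajectories is conditional on convergence, which may itself be rare in this model. The methods of Adolphs et al. (2019) and Gupta et al. (2024) are not surgeries in the sense of Definition 2, and the corresponding counts for them remain open.

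## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- L. Adolphs, H. Daneshmand, A. Lucchi and T. Hofmann. Local saddle point optimization: a curvature exploitation approach. *AISTATS*, 2019.
- A. Auffinger, G. Ben Arous and J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.
- N. Baskerville, J. Keating, F. Mezzadri and J. Najnudel. A spin-glass model for the loss surfaces of generative adversarial networks. arXiv:2101.02524, 2021.
- G. Ben Arous, Y. Fyodorov and B. Khoruzhenko. Counting equilibria of large complex systems by instability index. *PNAS*, 2021.
- H. Berard, G. Gidel, A. Almahairi, P. Vincent and S. Lacoste-Julien. A closer look at the optimization landscapes of generative adversarial networks. *ICLR*, 2020.
- F. Branin. Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. *IBM J. Res. Develop.*, 1972.
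- C. Daskalakis and I. Panageas. The limit points of (optimistic) gradient descent in min-max optimization. *NeurIPS*, 2018.
- D. Dean and S. Majumdar. Large deviations of extreme eigenvalues of random matrices. *Phys. Rev. Lett.*, 2006.
- Y. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.*, 2004.
- K. Gupta, X. Liu, R. Allen, U. Topcu and D. Fridovich-Keil. Second-order algorithms for finding local Nash equilibria in zero-sum games. arXiv:2406.03565, 2024.
- Y.-P. Hsieh, P. Mertikopoulos and V. Cevher. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. *ICML*, 2021.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.
- A. Levitt and C. Ortner. Convergence and cycling in walker-type saddle search algorithms. *SIAM J. Numer. Anal.*, 2017.
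- S. Majumdar, C. Nadal, A. Scardicchio and P. Vivo. Index distribution of Gaussian random matrices. *Phys. Rev. Lett.*, 2009.
- E. Mazumdar, M. I. Jordan and S. S. Sastry. On finding local Nash equilibria (and only local Nash equilibria) in zero-sum games. arXiv:1901.00838, 2019.
- J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Rev. Econ. Stud.*, 1999.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control*, 1967.

## Appendix A. Persistence of attractors

**Lemma 12.** *For each $\beta>0$ there is $\theta\in(0,1)$ with the following property in every dimension. Let $M$ be $\beta$-stable. Let $h$ be $C^1$ on the ball $\|z\|\le r$, with $\|Dh-M\|\le\theta$ and $\|h(0)\|\le\theta r$. Then the ball contains a LASE of $\dot z=-h(z)$ that attracts every $z$ with $\|z\|\le\theta r$. If a time-varying term of norm at most $\theta r$ is added, trajectories from these points still remain in the ball.*

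**Proof.** The resolvent of $M$ has norm at most $2\beta$ for $\operatorname{Re}\zeta\le1/(2\beta)$, and at most $1$ for $|\zeta|\ge\beta+1$. Cauchy's formula gives $\|e^{-sM}\|\le C_\beta e^{-s/(2\beta)}$. Hence $\Phi=\int_0^\infty e^{-sM^T}e^{-sM}ds$ satisfies
$$M^T\Phi+\Phi M=I,\qquad\tfrac1{2\beta}I\preceq\Phi\preceq\beta'I,$$
where $\beta'$ depends only on $\beta$. For $\theta\le1/(4\beta')$, we get $Dh^T\Phi+\Phi Dh\succeq I/2$ on the ball.

The ellipsoid $z^T\Phi z\le r^2/(2\beta)$ lies in the ball and contains the ball of radius $r/\sqrt{2\beta\beta'}$. On its boundary, for any $\|w\|\le\theta r$ and small enough $\theta$,
$$2z^T\Phi\,(h(z)+w)\ge\tfrac12\|z\|^2-4\beta'\theta r\|z\|>0.$$
So the ellipsoid is forward invariant, with or without the added term. Without it, the flow contracts the $\Phi$-norm at a uniform rate and converges to a unique rest point. The matrix inequality above shows that this point is a LASE. ∎

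## Appendix B. Useful Gaussian estimates

We collect the standard facts used in Section 4 (Vershynin, 2018; Ledoux, 2001). All matrix dimensions are at most $d$, and $E$ denotes a GOE matrix.

**(G1)** Let $Y$ be an $i\times j$ matrix, $i\ge j$, with independent $N(0,1/d)$ entries. With probability at least $1-2e^{-s^2/2}$, its singular values lie within $(\sqrt j+s)/\sqrt d$ of $\sqrt{i/d}$. Also, $\|E\|\le3$ with probability $1-o(1)$.

**(G2)** Let $Y$ have $K$ rows and independent $N(0,1/d)$ entries. Let $N,U,V$ be fixed complex matrices, where $U$ and $V$ have at most $K$ columns. With probability at least $1-Ce^{-K}$,
$$\|YNY^T-d^{-1}(\operatorname{tr}N)I\|\le C\|N\|\sqrt{K/d},\qquad\|U^TEV\|\le C\|U\|\|V\|\sqrt{K/d}.$$
These follow from the Hanson–Wright inequality and the Gaussian tail bound, applied on a net of the unit sphere of $\mathbb R^K$.

The families $N(\zeta)$ and $V(\zeta)$ of Section 4 are $O_\delta(1)$-Lipschitz on $\mathbb C_-$ and of size $O(1/|\zeta|)$. They are therefore approximated to within $\sqrt\delta$ by $O_\delta(1)$ of their members. A union bound gives the $O(\sqrt\delta)$ estimates for all $\zeta\in\mathbb C_-$ at once, with probability $1-o(1)$.

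**(G3)** If $\mathcal E=-\mathcal E$ and $\Theta$ is symmetric, then
$$\mathbb P(E\in\Theta+\mathcal E)\ge e^{-d\operatorname{tr}\Theta^2/4}\,\mathbb P(E\in\mathcal E).$$
This follows by averaging the density at $\Theta+E'$ and $\Theta-E'$.

**(G4)** If $E$ is conditioned on a convex set of positive probability, it lies within distance $C$ of its conditional mean with probability $1-o(1)$. Indeed, the conditional law is at least as strongly log-concave as the original. Hence $w^TEw$ is sub-Gaussian about its mean with variance proxy $2/d$ for each unit vector $w$, and a net argument applies.

**(G5)** The Sudakov–Fernique inequality gives $\mathbb E\|G_j\|\le j\sqrt d$. By Markov's inequality, each of the following holds with probability at least $1/2$:

- $\|\mathcal T\|\le C$;
- $\|\mathcal T|_{e^\perp}\|\le C$;
- $\sum_{j\ge4}j^4\|G_j\|/\sqrt{d\,j!}\le C$.

The last bound controls $\varrho$ and its first four derivatives on the unit ball.
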